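# Tight Regret Trade-offs for Count-Based Optimism in Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The CMOSS algorithm of Ye, Wang, Liu and Li chooses $k$ of $m$ arms by adding a count-based radius to each empirical mean. Its known regret bounds over $T$ rounds are $O((\log k)\sqrt{kmT})$ under semi-bandit feedback and $1/p^*$ times as much under cascading feedback, where $p^*$ is the smallest probability of observing a whole list. We determine how far these bounds can be improved by a better analysis, a better tuning, or a different radius, for $k\le m/4$ and $T=\Omega(k^3m)$. For every radius that depends on the round and is nonincreasing in the count, the product of the worst-case semi-bandit and cascading regrets is $\Omega(kmT)$. CMOSS meets this bound: as published, its cascading regret is $\Theta(\sqrt{kmT}/\log k)$. Its best tuning gives $\Theta(k^{1/4}\sqrt{mT})$. Among radii that depend on the count alone we find the whole Pareto frontier up to constants. It ends at $\Theta(\sqrt{mT})$ for disjunctive cascades and at $\Theta(\sqrt{mT\log k})$ for conjunctive ones.

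## 1 Introduction

The most widely used stochastic bandit algorithms add a confidence radius to each empirical mean and play the arm with the largest sum. The radius determines the regret. With $m$ arms and $T$ rounds, UCB [3] has worst-case regret $O(\sqrt{mT\log T})$, while the smaller radius of MOSS [2] gives the optimal $O(\sqrt{mT})$.

In a combinatorial multi-armed bandit (CMAB), the player chooses $k$ arms at once. Semi-bandit feedback reveals all $k$ outcomes. Cascading feedback reveals them in order until the first success (the disjunctive form) or the first failure (the conjunctive form). Ye et al. [15] carried the MOSS radius over to these problems. Their algorithm, CMOSS, gives an arm observed $s$ times the radius

$$\rho_\delta(s)=\sqrt{\tfrac1s\ln^+\tfrac1{\delta s}}.$$

For $k\le m/2$ and $\delta=m(\log k)^2/(kT)$, they bound its regret by $O((\log k)\sqrt{kmT})$ under semi-bandit feedback and by $O(\frac{\log k}{p^*}\sqrt{kmT})$ under cascading feedback. They propose tightening the factor $1/p^*$ and trying refined radii such as that of OCUCB [7].

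There is much room between their cascading bound and the $\tilde O(\sqrt{mT})$ regret of algorithms that estimate variances [12]. Vial et al. [12] showed that the UCB radius suffers $\Omega(\sqrt{kmT})$, and argued that adapting to the variance is essential. That lower bound concerns a single radius. It does not tell us what CMOSS, or any other count-based radius, can achieve.

### 1.1 Our results

Our main result is that every count-based radius obeys

$$(\text{semi-bandit regret})\times(\text{cascading regret})=\Omega(kmT).$$

The product of the two minimax rates is only $\sqrt k\,mT$. Hence every such radius loses a factor of order $k^{1/4}$ in one of the two settings. This covers CUCB, CMOSS and OCUCB with any parameters. We also determine the regret of CMOSS and of the best *stationary* radius, meaning one that does not change with the round. Table 1 summarizes these results.

**Table 1.** Worst-case regret for $2\le k\le m/4$ and $T=\Omega(k^3m)$.

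| Policy | Semi-bandit | Disjunctive cascade | Conjunctive cascade |
|---|---|---|---|
| CMOSS, bounds of [15] | $O((\log k)\sqrt{kmT})$ | $O(\frac{\log k}{p^*}\sqrt{kmT})$ | $O(\frac{\log k}{p^*}\sqrt{kmT})$ |
| CMOSS, same $\delta$ (Theorem 2) | $\Theta((\log k)\sqrt{kmT})$ | $\Theta(\sqrt{kmT}/\log k)$ | $\Theta(\sqrt{kmT}/\log k)$ |
| CMOSS, best $\delta$ for each column (Theorem 2) | $\Theta(\sqrt{kmT})$ | $\Theta(k^{1/4}\sqrt{mT})$ | $\Theta(k^{1/4}\sqrt{mT})$ |
| Best stationary radius for each column (Theorem 3) | $\Theta(\sqrt{kmT})$ | $\Theta(\sqrt{mT})$ | $\Theta(\sqrt{mT\log k})$ |

The proofs rest on three ideas.

1. **Counting exploring rounds.** We count the rounds in which the radius favors an arm with $n$ observations over a well-observed arm by $1/\sqrt n$. Many such rounds are costly on a nearly noiseless cascade. Few such rounds are costly on a noisy semi-bandit.
2. **Variance enters without being estimated.** The expected amount by which CMOSS underestimates an arm is at most proportional to that arm's standard deviation. Its exploration cost does not shrink in this way. Balancing the two gives the exponent $1/4$.
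3. **A staircase instance.** Conjunctive cascades are hard at every variance between $1/k$ and a constant. This forces a stationary radius to be large at $\Omega(\log k)$ scales, and we build one instance that charges for all of them.

### 1.2 Related work

**Multi-Armed Bandits.** Our upper bounds use the maximal underestimate of an optimal arm, as in the analysis of MOSS in [9] and of CMOSS in [15]. Radii proportional to $1/s$ were used by Simchi-Levi et al. [11] to obtain light-tailed regret, and we borrow that shape in one construction. The danger of tuning for too small a noise level is known [1]. Lattimore [8] proved a trade-off of product form between the regrets against different arms. Comparing arms by the minima of their indices, as we do in Lemma 4, is familiar from the theory of Gittins indices [14].

**Stochastic CMAB and Cascading Bandits.** The rate $\sqrt{kmT}$ is optimal for semi-bandits [5, 16]. The two cascade models are from [4, 6]. Wang and Chen [13] removed $1/p^*$ from the analysis of CUCB using inequality (1) below, which we reuse. The closest work is that of Vial et al. [12]. Besides the results above, they proved an $\Omega(\sqrt{mT})$ lower bound and identified means of order $1/k$ as the hard case, an idea we take from them. Liu et al. [10] gave variance-aware bounds for general triggered arms.

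Our results make precise the role of variance-awareness. A count-based radius can be minimax optimal for disjunctive cascades, but it is then a factor of order $\sqrt k$ from optimal for semi-bandits.

## 2 Preliminaries

There are $m$ arms with outcomes in $[0,1]$, means $\mu_i$ and variances $\sigma_i^2$. Outcome vectors are i.i.d. across rounds. In round $t$ the player chooses an ordered list $A_t$ of $k$ distinct arms. We consider three models.

- **Semi-bandit (sb).** All $k$ outcomes are observed, and $r(A,\mu)=\sum_{i\in A}\mu_i$. Arms may be correlated.
- **Disjunctive ($\vee$).** Arms are independent Bernoulli and are observed up to and including the first $1$. Here $r(A,\mu)=1-\prod_{i\in A}(1-\mu_i)$.
- **Conjunctive ($\wedge$).** Arms are independent Bernoulli and are observed up to and including the first $0$. Here $r(A,\mu)=\prod_{i\in A}\mu_i$.

Let $A^*$ list $k$ arms with the largest means. The gap of round $t$ is $r(A^*,\mu)-r(A_t,\mu)$, and the regret is the expected sum of the $T$ gaps.

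Define the stopping probability $q_i$ to be $0$, $\mu_i$ and $1-\mu_i$ in the three models. Arm $i\in A$ is observed with probability $p_i^A=\prod_{a\text{ before }i}(1-q_a)$. Telescoping gives, for all $y\in[0,1]^m$,

$$|r(A,y)-r(A,\mu)|\le\sum_{i\in A}p_i^A|y_i-\mu_i|.\tag{1}$$

Put $V=k$ for semi-bandits and $V=1$ for cascades. In a cascade, $\sigma_i^2\le q_i$ and $\sum_i p_i^Aq_i\le1$. So in all three models

$$\sum_{i\in A}p_i^A\sigma_i^2\le V,\qquad \sum_{i\in A}p_i^A\sigma_i\le\sqrt{kV},\tag{2}$$

where the second bound follows from the first by Cauchy–Schwarz.

**Notations.** We write $\log$ for the logarithm to base 2, $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. The *count* of an arm is its number of observations so far, and $\hat\mu_{i,s}$ is the average of the first $s$ observations of arm $i$. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout we assume

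$$2\le k\le m/4,\qquad T\ge C_0k^3m,$$

where $C_0$ is a sufficiently large universal constant.

## 3 Radius Policies and Their Regret Analysis

Section 3.1 defines the policies and states the theorems. Sections 3.2–3.4 derive the theorems from key lemmas, which are proved in Appendix A.

### 3.1 The algorithm and main theorems

A *radius* is a function $\rho(s,t)\ge0$ that is nonincreasing in the count $s\ge1$. Its dependence on the round $t$, and on $m,k,T$, is arbitrary.

**Algorithm 1 (radius policy).** In each round $t$:

1. Give an arm $i$ with count $s$ the index $U_{i,t}=\min\{\hat\mu_{i,s}+\rho(s,t),1\}$, or $U_{i,t}=1$ if $s=0$.
2. Select the $k$ arms with the largest indices, breaking ties toward smaller labels.
3. Order them by any rule based on the history and internal randomness. Play the list and update the observed arms.

CMOSS is the case $\rho=\rho_\delta$. We write $R_{\rm sb}(\rho)$, $R_\vee(\rho)$ and $R_\wedge(\rho)$ for the worst-case regrets, and $R(\rho)$ in statements that apply to each of the three. All our bounds hold for every ordering rule.

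**Theorem 1 (Trade-off).** *For every radius $\rho$ and each $\circ\in\{\vee,\wedge\}$,*

$$R_{\rm sb}(\rho)\,R_\circ(\rho)\ge c\,kmT.$$

**Theorem 2 (Regret of CMOSS).** *For $\frac m{kT}\le\delta\le\frac1k$ and $\circ\in\{\vee,\wedge\}$,*

$$R_{\rm sb}(\rho_\delta)=\Theta\Big(\frac m{\sqrt\delta}+kT\sqrt\delta\Big),\qquad R_\circ(\rho_\delta)=\Theta\Big(\frac m{\sqrt\delta}+T\sqrt{k\delta}\Big).$$

*Moreover, $\inf_{\delta>0}R_{\rm sb}(\rho_\delta)=\Theta(\sqrt{kmT})$ and $\inf_{\delta>0}R_\circ(\rho_\delta)=\Theta(k^{1/4}\sqrt{mT})$. These orders are attained at $\delta=\frac m{kT}$ and $\delta=\frac m{\sqrt k\,T}$ respectively.*

Substituting the tuning of [15] gives the second row of Table 1. Their semi-bandit bound is tight for that tuning. In their cascading bound, $1/p^*$ can be deleted and $\log k$ moved to the denominator. By Theorem 1, no radius that keeps their semi-bandit guarantee can improve on this by more than a constant.

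**Theorem 3 (Pareto frontier).** *Let $L_\vee=1$ and $L_\wedge=\sqrt{\log k}$, and fix $\circ\in\{\vee,\wedge\}$. Every stationary radius has $R_\circ(\rho)\ge cL_\circ\sqrt{mT}$. Conversely, for every $\alpha\in[L_\circ,\sqrt k]$ there is an explicit stationary radius with*

$$R_\circ(\rho)\le C\alpha\sqrt{mT},\qquad R_{\rm sb}(\rho)\le C\frac k\alpha\sqrt{mT}.$$

By Theorem 1 and Lemma 1 below, these are all the Pareto-optimal pairs for stationary radii, up to constants.

### 3.2 Regret analysis for arbitrary radii

We start from the usual minimax lower bounds (compare [5, 12]), in a form that covers all three models.

**Lemma 1.** *Every radius has $R(\rho)\ge c\sqrt{VmT}$.*

For an integer $n\ge1$ and $x>0$, call round $t$ *$(n,x)$-exploring* if

$$t\ge mn/k\qquad\text{and}\qquad\rho(n,t)-\rho(\lfloor t/2\rfloor,t)\ge x.$$

**Lemma 2 (Cost of exploring).** *If $x\le\frac1{2k}$ and at least $mn/k$ rounds are $(n,x)$-exploring, then $R(\rho)\ge mnx/576$.*

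**Lemma 3 (Cost of not exploring).** *There is a universal $c_1>0$ such that, if $256\le n\le T/66$ and fewer than $mn/k$ rounds are $(n,n^{-1/2})$-exploring, then $R_{\rm sb}(\rho)\ge c_1kT/\sqrt n$.*

**Proof of Theorem 1.** Write $R=R_{\rm sb}(\rho)$ and let $n=\lfloor(akT/R)^2\rfloor$ for a constant $a<c_1$. Lemma 1 gives $R\ge ck\sqrt T$, so $n\le T/66$ if $a$ is small enough.

If $n<256k^2$, then $R>aT/16$. Lemma 1 gives $R_\circ\ge c\sqrt{mT}\ge ckm$, and the claim follows.

Otherwise, $c_1kT/\sqrt n\ge c_1R/a>R$. By Lemma 3, at least $mn/k$ rounds are $(n,n^{-1/2})$-exploring. Since $n^{-1/2}\le\frac1{2k}$, Lemma 2 gives

$$R_\circ\ge\frac{m\sqrt n}{576}\ge\frac{a\,kmT}{1152\,R}.\qquad\square$$

### 3.3 Regret analysis for CMOSS

For a stationary radius, put $T_0=\lfloor T/4\rfloor$ and $g(s)=\rho(s)-\rho(T_0)$. Our hard instances have $h$ contested slots and variance about $v$. The *admissible pairs* $(h,v)$ are

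$$\text{sb: }\big(k,\tfrac18\big);\qquad \vee:\ \big(k,\tfrac1{8k}\big);\qquad \wedge:\ \big(h,\tfrac1{8h}\big)\text{ for every }h\in\{1,\dots,k\}.$$

**Lemma 4.** *There is a universal $c_2\in(0,1/8)$ such that the following hold for every stationary radius and integer $n\ge1$.*

*(a) If $n\le\frac{kT}{2m}$, $0<x\le\frac1{2k}$ and $g(n)\ge x$, then $R(\rho)\ge mnx/576$.*

*(b) If $(h,v)$ is admissible, $1000/v\le n\le c_2T$ and $g(n)\le\frac1{100}\sqrt{v/n}$, then $R(\rho)\ge c_2hT\sqrt{v/n}$.*

For the upper bounds, define $\zeta_j=\sup_{s\ge1}(\mu_j-\hat\mu_{j,s}-\rho(s))^+$ and $S(\rho)=\sum_{s=1}^T\rho(s)$.

**Lemma 5.** *On every instance, the regret of a stationary radius is at most*

$$mS(\rho)+T\sum_{j\in A^*}p_j^{A^*}\,\mathbb E\zeta_j+7\sqrt{VmT}.$$

**Lemma 6.** *The radius $\rho_\delta$ satisfies $S(\rho_\delta)\le3/\sqrt\delta$ and $\mathbb E\zeta_j\le38\sigma_j\sqrt\delta$.*

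**Proof of Theorem 2.** Put $N=1/\delta$ and $F=m\sqrt N+T\sqrt{kV/N}$. Then

$$F\ge2(kV)^{1/4}\sqrt{mT}\ge2\sqrt{VmT},$$

with equality in the first step at $N=T\sqrt{kV}/m$. Lemmas 5 and 6, together with (2), give $R\le CF$ for every $\delta$.

For the lower bound we establish two estimates.

Suppose $N\ge6k^2$, and take $n=\lfloor\min\{N/e,kT/(8m)\}\rfloor$. Then $k^2\le n\le T_0/4$. Since $\sqrt s\,\rho_\delta(s)$ is nonincreasing, $g(n)\ge\rho_\delta(n)/2\ge1/(2\sqrt n)$. Lemma 4(a) gives

$$R\ge cm\sqrt{\min\{N,kT/m\}}.\tag{3}$$

Suppose $N\le c_2T/2$, and take $n=\lceil\max\{N,8000k\}\rceil\le c_2T$. Then $g(n)=0$. Lemma 4(b) with $h=k$ and $v=V/(8k)$ gives

$$R\ge cT\sqrt{kV/\max\{N,k\}}.\tag{4}$$

At least one estimate always applies. Let $k\le N\le kT/m$, so that (3) and (4) match the two terms of $F$. If (3) does not apply, then $mN\le T$ and the second term dominates. If (4) does not apply, the second term is at most $kT/\sqrt N\le Cm\sqrt N$. Hence $R\ge cF$ throughout this range.

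For $N>kT/m$, (3) gives $R\ge c\sqrt{kmT}$. For $N<k$, (4) gives $R\ge cT$. Both are at least $c(kV)^{1/4}\sqrt{mT}$, which proves the claims about the infima. $\square$

### 3.4 Extension to the best stationary radius

The conjunctive model has many admissible pairs, and a stationary radius cannot serve them all at no cost.

**Lemma 7 (Staircase).** *Every stationary radius has $R_\wedge(\rho)\ge c\sqrt{mT\log k}$.*

For the constructions, let $N=kT/m$ and $\eta=\sqrt{T/(m\log k)}$, and define

$$\rho^\vee(s)=\frac{(N/s)^{1/4}}{\sqrt{ks}}\,\mathbf 1\{s\le N\},\qquad\rho^\wedge(s)=\min\Big\{\frac\eta s,\ \rho_{1/(k\eta^2)}(s)\Big\}.$$

**Lemma 8.** *For $\circ\in\{\vee,\wedge\}$, we have $S(\rho^\circ)\le CL_\circ\sqrt{T/m}$. Every stationary radius $\rho\ge\rho^\circ$ satisfies $R_\circ(\rho)\le2mS(\rho)+CL_\circ\sqrt{mT}$.*

**Proof of Theorem 3.** The lower bounds are Lemmas 1 and 7. For the upper bounds, take $\rho=\max\{\rho^\circ,\rho_\delta\}$ with $\delta=m/(\alpha^2T)$. Then $mS(\rho)\le C\alpha\sqrt{mT}$, and Lemma 8 bounds $R_\circ$.

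Enlarging a radius can only decrease $\zeta_j$. So Lemmas 5 and 6 give $R_{\rm sb}\le C(\alpha+k/\alpha+\sqrt k)\sqrt{mT}$. The middle term dominates because $\alpha\le\sqrt k$. $\square$

## 4 Conclusion and Future Work

The cascading guarantee of CMOSS can be improved in three steps, and each has a matching lower bound. A sharper analysis gives $\sqrt{kmT}/\log k$. Retuning gives $k^{1/4}\sqrt{mT}$. A different stationary radius gives $\sqrt{mT}$ or $\sqrt{mT\log k}$, depending on the form of the cascade. Any gain beyond the first step increases the semi-bandit regret by the same factor, up to constants.

The new lower bounds concern radius policies, and do not constrain algorithms that estimate variances. We have not optimized the constants, which are large, and we report no experiments. We leave open the range $k>m/4$, shorter horizons, and whether a time-dependent radius can avoid the factor $\sqrt{\log k}$.

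## A Technical Proofs of Section 3

### A.1 Basic tools

We regard the successive observations of each arm as an infinite i.i.d. sequence. These sequences are independent when the arms are.

The averages $\hat\mu_s$ of one arm form a reverse martingale. For real $n>0$, let $Y_n=\sup_{s\ge n}(\mu-\hat\mu_s)^+$. Doob's inequalities, with the usual moment generating function bounds, give for $x>0$:

$$\mathbb P\Big(\sup_{s\ge n}|\hat\mu_s-\mu|\ge x\Big)\le\frac{\sigma^2}{nx^2},\qquad\mathbb EY_n^2\le\frac{4\sigma^2}n,\tag{5}$$

$$\mathbb P(Y_n\ge x)\le\min\big\{e^{-2nx^2},\,e^{-nx^2/(2\mu)}\big\},\tag{6}$$

$$\mathbb P\Big(\sup_{s\ge1}\hat\mu_s\ge x\Big)\le\frac\mu x,\qquad\mathbb P\Big(\sup_{s\ge1}(1-\hat\mu_s)\ge x\Big)\le\frac{1-\mu}x.\tag{7}$$

Call an instance *light* for a policy if $\sum_{i\in A_t\cup A^*}q_i\le1/2$ always holds. Semi-bandit instances are light. A light instance has two properties.

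- **(L1)** Each played arm is observed with probability at least $1/2$. Hence the expected number of plays of an arm while its count is below an integer $n$ is at most $2n$.
- **(L2)** The gap of round $t$ is at least $\frac12(\sum_{j\in A^*}\mu_j-\sum_{i\in A_t}\mu_i)$.

For (L2), exchange the arms of $A_t\setminus A^*$ for those of $A^*\setminus A_t$ one at a time. Exchanging $i$ for $j$ gains $\mu_j-\mu_i\ge0$ times the product of $1-q_a$ over the other arms in the list. That product is at least $1/2$.

The next lemma is a change of measure. Consider a random instance with independent arms, of which $M\ge h\ge1$ are *candidates* and the rest have fixed distributions. Each candidate is independently *good* with probability $\gamma=h/(100M)$ and *bad* otherwise. Good candidates are Bernoulli$(\mu+\Delta)$ and bad ones are Bernoulli$(\mu)$.

Given integers $n$ and $T'\le T$, call a candidate *abandoned* if, in the first $T'$ rounds, it is observed at most $n$ times and played at most $T'/2$ times.

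**Lemma 9.** *Suppose that:*

*(i) whenever at most $h$ candidates are good, each round's gap is at least $\Delta/2$ times the number of unplayed good candidates;*

*(ii) $n\Delta^2\le K(\mu+\Delta)(1-\mu-\Delta)$;*

*(iii) the expected number of bad abandoned candidates is at least $M/20$.*

*Then some instance has regret at least $e^{-K}h\Delta T'/250000$.*

*Proof.* Let $F_i$ be the event that candidate $i$ is abandoned and fewer than $h$ other candidates are good. Put $a_i=\mathbb P(F_i\mid i\text{ bad})$ and $b_i=\mathbb P(F_i\mid i\text{ good})$. By Markov's inequality, at least $h$ others are good with probability at most $1/100$. So by (iii) the average of the $a_i$ is at least $1/25$.

The event $F_i$ is determined by the first $n$ samples of arm $i$, the types and samples of the other arms, and the policy's randomness. On these variables, the likelihood ratio of "bad" to "good" has second moment under "good" equal to

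$$\Big(1+\frac{\Delta^2}{(\mu+\Delta)(1-\mu-\Delta)}\Big)^n\le e^K.$$

Cauchy–Schwarz gives $a_i^2\le e^Kb_i$, so $\sum_ib_i\ge e^{-K}M/625$. By (i), the regret averaged over instances is at least $\sum_i\gamma b_i\cdot\frac{T'}2\cdot\frac\Delta2$, which gives the claim. $\square$

**The family $\mathcal H(h,v,n)$.** Let $(h,v)$ be admissible and $nv\ge4$. The first $k-h$ arms have mean $1$, so Algorithm 1 always plays them. The other $M=m-k+h\ge4h$ arms are candidates with $\Delta=\sqrt{v/n}\le v/2$. We take $\mu=v$ in models sb and $\vee$, and $\mu=1-v$ in model $\wedge$.

The total stopping probability of $A_t\cup A^*$ is at most $3/8$. So these instances are light, and (L2) gives (i). Also $(\mu+\Delta)(1-\mu-\Delta)\ge v/4$, so (ii) holds with $K=4$.

### A.2 Proofs of Section 3.2

**Proof of Lemma 1.** Use $\mathcal H(k,v,n)$ with $v=V/(8k)$, $n=\lceil4kT/m\rceil$ and $T'=T$. There are $kT$ plays in total. Hence at most $2k\le m/2$ arms are played more than $T/2$ times, and at most $m/4$ are observed more than $n$ times.

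So at least $m/4$ arms are abandoned, while only $k/100$ are good in expectation. Lemma 9 gives $R\ge ckT\sqrt{v/n}\ge c\sqrt{VmT}$. $\square$

**Proof of Lemma 2.** Let $\Delta=x/12$, so that $k\Delta\le1/24$. Take independent Bernoulli arms, of which the first $m-k$ are bad and the last $k$ are good. The bad and good means are $(0,\Delta)$ in models sb and $\vee$, and $(1-\Delta,1)$ in model $\wedge$. This instance is light.

Let $B$ be the number of plays of bad arms. It equals the number of pairs (good arm, round) in which the arm is unplayed. By (L2), $R\ge\Delta\,\mathbb EB/2$, so it suffices to show $\mathbb EB\ge mn/24$. Suppose this fails.

Let $I=[0,x]$, or $I=[1-x,1]$ in model $\wedge$. Call an arm *regular* if all its averages $\hat\mu_{i,s}$ lie in $I$. By (7), each arm is irregular with probability at most $1/12$.

Fix an exploring round $t$. Call a bad arm *fresh* if it is regular and has count at most $n$. Call a good arm *settled* if it is regular and has count at least $\lfloor t/2\rfloor$. Since $I$ has length $x$, a fresh arm has index at least that of any settled arm. It also has a smaller label. So if there are $k$ fresh arms, no settled arm is played.

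The expected number of bad arms that are not fresh is at most $m/12+\mathbb EB/n\le m/8$. If fewer than $k$ arms are fresh, this number exceeds $m-2k\ge m/2$. That has probability at most $1/4$.

A good arm with count below $\lfloor t/2\rfloor$ went unobserved in at least $t/2$ earlier rounds. A played arm goes unobserved with probability at most $k\Delta$. So the expected number of pairs (good arm, earlier round) without an observation is at most

$$\mathbb EB+kt/24\le kt/12,$$

where we used $t\ge mn/k$. The expected number of unsettled good arms is therefore at most $k/6+k/12=k/4$.

It follows that at most $k/4+k/4$ good arms are played in round $t$, in expectation. Summing over the exploring rounds gives $\mathbb EB\ge\frac{mn}k\cdot\frac k2$, a contradiction. $\square$

**Proof of Lemma 3.** Put $x=n^{-1/2}\le1/16$. Let the first $3k$ arms have the constant outcome $\frac12+2x$. The other $M=m-3k\ge m/4$ arms are candidates with $h=k$, $\mu=\frac12$ and $\Delta=4x$. Condition (i) holds because good arms exceed all other arms by at least $2x$.

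Call a round *free* if it is exploring or $t<mn/k$. The free rounds contain at most $2mn$ plays. So at most $m/16\le M/4$ candidates are played more than $32n$ times in them.

Consider a round $t$ that is not free. Fewer than $2k$ arms have count above $t/2$. Hence at least $k$ constant arms have index at least

$$\min\{1,\tfrac12+2x+\rho(\lfloor t/2\rfloor,t)\}\ge\min\{1,\tfrac12+x+\rho(n,t)\}.$$

They win ties, so no candidate with count at least $n$ and empirical mean at most $\frac12+x$ is played.

By (5), a bad candidate satisfies $\hat\mu_{i,s}\le\frac12+x$ for all $s\ge n$ with probability at least $3/4$. It is then played at most $n$ times outside the free rounds. So the expected number of bad candidates played at most $33n\le T/2$ times is at least

$$\big(0.99\cdot\tfrac34-\tfrac14\big)M\ge M/20.$$

Apply Lemma 9 with $33n$ in place of $n$, $T'=T$ and $K=2816$. $\square$

### A.3 Proofs of Section 3.3

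**Proof of Lemma 4.** (a) Every round $t\ge T/2$ is $(n,x)$-exploring, and there are at least $T/2\ge mn/k$ such rounds. Apply Lemma 2.

(b) Use $\mathcal H(h,v,n)$ and put $n'=2\cdot10^5n$. Choose $c_2$ small enough that $4(n'+1)\le0.09\,T_0$. For a bad candidate $i$, let $G_i$ be the event

$$\hat\mu_{i,n}\le\mu-\frac\Delta{50}\qquad\text{and}\qquad\hat\mu_{i,s}\ge\mu-\frac\Delta{100}\ \text{ for all }s\ge n'.$$

The variance of this arm satisfies $\frac78v\le\sigma^2\le v$. By the Berry–Esseen theorem, the distribution function of a standardized Bernoulli sum is within $(n\sigma^2)^{-1/2}$ of the standard normal one, $\Phi$. So the first condition has probability at least $\Phi(-0.022)-875^{-1/2}\ge0.45$. By (5), the second fails with probability at most $0.05$. Hence $\mathbb P(G_i\mid i\text{ bad})\ge0.4$.

Let $U_i(s)$ be the index of arm $i$ at count $s$, and let $\nu_i=\min_{0\le s\le T_0}U_i(s)$. On $G_i$, the assumption $g(n)\le\Delta/100$ gives $U_i(s)\ge U_i(n)$ for $n'\le s\le T_0$. So $\nu_i$ is attained at some count $s_i\le n'$.

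Rank all arms by decreasing $\nu_i$, breaking ties toward smaller labels. During the first $T_0$ rounds, each arm's index is at least its $\nu$. An arm $i$ outside the top $k$ of the ranking is therefore not played in these rounds once its count reaches $s_i$. Only $h\le M/4$ candidates are in the top $k$. So the expected number of bad candidates observed at most $n'$ times in these rounds is at least $(0.99\cdot0.4-0.25)M=0.146M$.

By (L1) and Markov's inequality, an arm is observed at most $n'$ times yet played more than $T_0/2$ times with probability at most $4(n'+1)/T_0\le0.09$. Thus (iii) holds with $n'$ in place of $n$ and $T'=T_0$. Lemma 9 with $K=8\cdot10^5$ gives $R\ge chT\Delta$. Decrease $c_2$ if necessary. $\square$

**Proof of Lemma 5.** We first show that

$$Q:=\mathbb E\sum_{t=1}^T\sum_{i\in A_t}p_i^{A_t}(U_{i,t}-\mu_i)^+\le mS(\rho)+7\sqrt{VmT}.\tag{8}$$

The indices are fixed before the round's outcomes are drawn. So $Q$ is the expected sum of $(U_{i,t}-\mu_i)^+$ over all observations, and each pair (arm, count) occurs in this sum at most once.

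Put $u=\sqrt{m/(VT)}\le1/k$ and $\varepsilon_i=(\sigma_i^2+1/k)u$. The terms with count $0$ total at most $m\le\sqrt{VmT}$. A term with count $s\ge1$ is at most

$$\rho(s)+\varepsilon_i+(\hat\mu_{i,s}-\mu_i-\varepsilon_i)^+.$$

The first parts total at most $mS(\rho)$. By (2), the second parts total at most $T(V+1)u\le2\sqrt{VmT}$ in expectation. For the third parts, Bernstein's inequality and $\sum_{s\ge1}e^{-as}\le1/a$ give

$$\sum_{s\ge1}\mathbb E(\hat\mu_{i,s}-\mu_i-\varepsilon_i)^+\le\int_{\varepsilon_i}^1\frac{2\sigma_i^2+x}{x^2}\,dx\le\frac2u+\ln\frac ku\le\frac4u.$$

Summing over arms gives $4\sqrt{VmT}$, which proves (8).

Let $U_t$ be the vector of indices. Since $U_{j,t}\ge\mu_j-\zeta_j\ge0$ and $r$ is monotone,

$$r(A^*,\mu-\zeta)\le r(A^*,U_t)\le r(A_t,U_t)\le r(A_t,\max\{U_t,\mu\}).$$

Applying (1) at both ends bounds the gap of round $t$ by

$$\sum_{j\in A^*}p_j^{A^*}\zeta_j+\sum_{i\in A_t}p_i^{A_t}(U_{i,t}-\mu_i)^+.$$

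Sum over $t$ and use (8). $\square$

**Proof of Lemma 6.** With $N=1/\delta$, we have $S(\rho_\delta)\le\int_0^N\sqrt{\ln(N/s)/s}\,ds=\sqrt{2\pi N}$.

For the second bound, fix an arm. Put $b=3/2$, $s_\ell=Nb^{-\ell-1}$ and $y_\ell=\sqrt{\ell\ln b/(bs_\ell)}$ for $\ell\ge0$. The radius is at least $y_\ell$ on $(s_\ell,bs_\ell]$, and at least $y_0=0$ on $(s_0,\infty)$. So $\zeta\le\sum_{\ell\ge0}(Y_{s_\ell}-y_\ell)^+$. By Cauchy–Schwarz, (5) and (6),

$$\mathbb E(Y_{s_\ell}-y_\ell)^+\le\frac{2\sigma}{\sqrt{s_\ell}}\,e^{-s_\ell y_\ell^2}=2\sigma\sqrt{b\delta}\;b^{-\ell/6}.$$

The sum over $\ell$ is at most $38\sigma\sqrt\delta$. $\square$

### A.4 Proofs of Section 3.4

**Proof of Lemma 7.** Write $R=R_\wedge(\rho)$. By Lemma 1 we may assume that $k$ exceeds a large universal constant. We may also assume $R^2\le mT\log k$.

*Step 1: the radius is large at many scales.* Let $n_0=\lfloor(aT/R)^2\rfloor$. Choose the constant $a<c_2/\sqrt8$ small enough that Lemma 1 gives $n_0\le c_2T/m$. Since $T\ge C_0k^3m$, we also have $n_0\ge\max\{k^2,8000\}$ for large $k$.

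For $1\le h\le k$, consider Lemma 4(b) with $v=1/(8h)$ and $n=hn_0$. Its conclusion would read $R\ge c_2T/\sqrt{8n_0}>R$. So its hypothesis on $g$ fails, and $g(hn_0)\ge1/(300h\sqrt{n_0})$. Define

$$J=\Big\lfloor\frac{\log k}8\Big\rfloor,\qquad n_\ell=2^\ell n_0,\qquad\Delta_\ell=\frac{2^{-\ell}}{6000\sqrt{n_0}}\qquad(0\le\ell\le J).$$

Then $g(n_\ell)\ge20\Delta_\ell$ for every such $\ell$.

*Step 2: the radius is small slightly later.* Let $n'=\lfloor\sqrt k\rfloor n_0\le kT/(2m)$. If $g(n')\ge\Delta_J$, Lemma 4(a) gives

$$R\ge ck^{3/8}m\sqrt{n_0}\ge ck^{3/8}mT/R.$$

For large $k$ this contradicts $R^2\le mT\log k$. Hence $g(n')<\Delta_J$.

*Step 3: the instance.* The first $m-k$ arms are bad, with mean $1-\Delta_0$. The other $k$ arms are divided into levels, and an arm of level $\ell$ has mean $1-\Delta_0+\Delta_\ell$. For $1\le\ell\le J$, level $\ell$ has $h_\ell=2^{2J-\ell}$ arms. These levels hold fewer than $4^J\le k^{1/4}$ arms in total, and the remaining arms have level $0$. The instance is light, since $2k\Delta_0\le1/2$.

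Call an arm *accurate* if $|\hat\mu_{i,s}-\mu_i|\le\Delta_J$ for all $s\ge n_0$. By (5), this fails with probability at most $\Delta_0/(n_0\Delta_J^2)\le6000k^{-3/4}$. Call a bad arm *regular* if it is accurate and $\hat\mu_{i,s}\ge1-16\Delta_0$ for all $s\ge1$. By (7), this fails with probability at most $1/8$ for large $k$.

Let $E$ be the event that all arms of levels $1,\dots,J$ are accurate and at least half of the bad arms are regular. A union bound and Markov's inequality give $\mathbb P(E)\ge1/2$ for large $k$. On $E$ there are at least $3m/8$ regular bad arms.

*Step 4: each level is charged.* Fix $1\le\ell\le J$, work on $E$, and put $\beta=1-\Delta_0+\rho(T_0)$. Consider a regular bad arm with count $s$. By Step 1,

$$\hat\mu_{i,s}+\rho(s)\ge\begin{cases}\beta-15\Delta_0+20\Delta_0,&1\le s\le n_0,\\ \beta-\Delta_J+20\Delta_\ell,&n_0\le s\le n_\ell.\end{cases}$$

So its index is at least $\min\{1,\beta+5\Delta_\ell\}$ whenever $s\le n_\ell$. By Step 2, a level-$\ell$ arm with count at least $n'$ has index at most $\min\{1,\beta+3\Delta_\ell\}$. Bad arms win ties.

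Let $\tau$ be the number of rounds that begin with at least $k$ regular bad arms of count at most $n_\ell$. These are the first $\tau$ rounds. In them, a level-$\ell$ arm can be played only while its count is below $n'$.

Let $Z_\ell$ be the total number of plays of level-$\ell$ arms at counts below $n'$. Let $W_\ell$ be the number of pairs (arm of level at most $\ell$, round) in which the arm is unplayed. We have shown that

$$W_\ell+Z_\ell\ge h_\ell\tau.\tag{9}$$

If $\tau=T$, the right side is at least $2^Jmn_0\ge mn_\ell$.

If $\tau<T$, then at least $3m/8-k\ge m/8$ bad arms have count above $n_\ell$ after round $\tau$. Each play of a bad arm displaces an optimal arm, so the first $\tau$ rounds contain at least $mn_\ell/8$ displacements. The levels above $\ell$ hold fewer than $h_\ell$ arms and account for at most $h_\ell\tau$ of these. Thus $W_\ell+h_\ell\tau\ge mn_\ell/8$.

In both cases, (9) gives $2W_\ell+Z_\ell\ge mn_\ell/8$ on $E$. By (L1), $\mathbb EZ_\ell\le2h_\ell n'\le2k^{3/4}n_0\le mn_\ell/32$ for large $k$. Since $\mathbb P(E)\ge1/2$, we conclude that $\mathbb EW_\ell\ge mn_\ell/64$.

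*Step 5: summing the levels.* By (L2), each unplayed arm of level $j$ costs at least $\Delta_j/2\ge\frac14\sum_{\ell\ge j}\Delta_\ell$ per round. Therefore

$$R\ge\frac14\sum_{\ell=1}^J\Delta_\ell\,\mathbb EW_\ell\ge\frac{Jmn_0\Delta_0}{256}\ge cJ\,\frac{mT}R.$$

This gives $R^2\ge c\,mT\log k$. $\square$

**Proof of Lemma 8, conjunctive case.** For $s\le\eta^2$ we have $\rho^\wedge(s)\le\sqrt{(\ln k)/s}+\rho_{1/\eta^2}(s)$. For $\eta^2<s\le k\eta^2$ we use $\rho^\wedge(s)\le\eta/s$. The radius vanishes afterwards. Hence

$$S(\rho^\wedge)\le2\eta\sqrt{\ln k}+3\eta+\eta(1+\ln k)\le C\sqrt{T(\log k)/m}.$$

Next consider the radius $\eta/s$ and an arm with $\sigma>0$. Given $x>0$, put $\lambda=\min\{1,x/\sigma^2\}$. Since $e^z\le1+z+z^2$ for $z\le1$, an outcome $X$ satisfies $\mathbb Ee^{\lambda(\mu-X)}\le e^{\lambda^2\sigma^2}\le e^{\lambda x}$.

So $\exp(\lambda s(\mu-\hat\mu_s-x))$ is a nonnegative supermartingale started at $1$. Ville's inequality gives $\mathbb P(\zeta>x)\le e^{-\lambda\eta}$. Integrating over $x\in(0,1)$ gives $\mathbb E\zeta\le\sigma^2/\eta+e^{-\eta}$, which also holds when $\sigma=0$.

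For the minimum of two radii, $\zeta$ is at most the sum of the two values of $\zeta$. Lemma 6, (2) and $\eta\ge k$ therefore give, for every $\rho\ge\rho^\wedge$,

$$\sum_{j\in A^*}p_j^{A^*}\mathbb E\zeta_j\le\frac1\eta+ke^{-\eta}+\frac{38}\eta\le\frac{40}\eta.$$

Since $T/\eta=\sqrt{mT\log k}$, Lemma 5 completes the proof. $\square$

**Proof of Lemma 8, disjunctive case.** Put $w=\sqrt{T/m}$, so that $N=kw^2$. Integration gives $S(\rho^\vee)\le4w$. Fix a stationary $\rho\ge\rho^\vee$.

*Step 1: one arm.* For an arm with mean $\mu$, put $\lambda=\max\{1,k\mu\}$, $v=\lambda/k\ge\mu$ and $s_*=N/\lambda^2$. For $s\le s_*$, we have $\rho(s)^2\ge(v/s)\sqrt{s_*/s}$.

For $\ell\ge0$, let $s_\ell=2^{-\ell-1}s_*$ and $y_\ell^2=2^{\ell/2}v/(2s_\ell)$. Then $\rho\ge y_\ell$ on $(s_\ell,2s_\ell]$. By (6),

$$\mathbb E\big[((Y_{s_\ell}-y_\ell)^+)^2\big]\le\int_0^\infty2x\,e^{-s_\ell(x^2+y_\ell^2)/(2v)}\,dx=\frac{2v}{s_\ell}\exp\big(-2^{\ell/2}/4\big).$$

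Sum over $\ell$, and add $\mathbb EY_{s_*}^2\le4v/s_*$ for the counts above $s_*$. This gives

$$\mathbb E\zeta^2\le\frac{Cv}{s_*}=\frac{C\lambda^3}{(kw)^2}.\tag{10}$$

*Step 2: the optimal list.* Let $\theta=\min_{j\in A^*}\mu_j$ and $\Lambda=\sum_{j\in A^*}\mu_j\ge k\theta$. Call $j\in A^*$ *large* if $\mu_j>\max\{2\theta,1/k\}$. Put $\xi_j=\zeta_j\mathbf 1\{\zeta_j>\mu_j/4\}$ for large $j$, and $\xi_j=\zeta_j$ otherwise. Write $d_j=\mathbb E\xi_j$.

By (10), a large arm has $d_j\le4\mathbb E\zeta_j^2/\mu_j\le Ck\mu_j^2/w^2\le C\mu_j/w$. Any other arm has $\lambda\le2(1+\Lambda)$, so $d_j\le C(1+\Lambda)^{3/2}/(kw)$. Hence

$$D:=\sum_{j\in A^*}d_j\le\frac{C(1+\Lambda)^{3/2}}w\le\frac{1+\Lambda}2,$$

where the last step uses $\Lambda\le k$ and $w^2\ge C_0k^3$. The $\xi_j$ are independent and $0\le\xi_j\le\mu_j$, so

$$\mathbb E\big[r(A^*,\mu)-r(A^*,\mu-\xi)\big]=\prod_{j\in A^*}(1-\mu_j+d_j)-\prod_{j\in A^*}(1-\mu_j)\le De^{1-\Lambda+D}\le\frac Cw.\tag{11}$$

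*Step 3: the played list.* Let $z_i=\min\{1,\mu_i+2(U_{i,t}-\mu_i)^+\}$. Choose a bijection $i\mapsto j$ from $A_t$ to $A^*$ that fixes their common arms. We claim that $z_i\ge\mu_j-\xi_j$.

This is clear for common arms. For the others, $\mu_i\le\theta$ and $U_{i,t}\ge U_{j,t}\ge\mu_j-\zeta_j$, which proves the claim if $\xi_j=\zeta_j$. In the remaining case, $j$ is large and $\zeta_j\le\mu_j/4\le(\mu_j-\mu_i)/2$. Then $U_{i,t}-\mu_i\ge(\mu_j-\mu_i)/2$, so $z_i\ge\mu_j$.

By monotonicity and (1),

$$r(A^*,\mu-\xi)\le r(A_t,z)\le r(A_t,\mu)+2\sum_{i\in A_t}p_i^{A_t}(U_{i,t}-\mu_i)^+.$$

Summing over $t$ and using (8) and (11), the regret is at most $CT/w+2Q\le2mS(\rho)+C\sqrt{mT}$. $\square$
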